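\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{Computing spectral measures with tame singularities\\ at unknown locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a general spectral measure at resolution $\epsilon$ and accuracy $\delta\le\epsilon$ requires at least order $\epsilon^{-1}\log(1/\delta)$ moments, or as many resolvent values at a fixed distance from the real axis. We show that $\epsilon^{-1}$ can be replaced by $\log(1/\epsilon)$ for tame measures, whose Stieltjes transform can be continued around each real point, with moderate growth, to a parabolic region of the logarithmic Riemann surface. The algorithm uses $n=\mathcal{O}(\log(1/\epsilon)\log(1/\delta))$ resolvent values, each accurate to $n$ bits. It is given neither the locations nor the types of the singularities, and its error bound holds at the singularities themselves. We prove that this cost is optimal and that no linear method attains it. Tameness is verified for finite-range periodic lattice operators with finitely supported defects and for Schr\"odinger operators with bounded, compactly supported potentials, in every dimension and for compactly supported vectors, and for further classes of integral and differential operators.
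\end{abstract}

\section{Introduction}
The spectral measure of an operator with continuous spectrum is rarely smooth everywhere. Band edges, scattering thresholds, van Hove points, and eigenvalues all produce singularities. These points control the long-time dynamics, and they are where the measure is hardest to compute.

Colbrook, Horning, and Townsend~\cite{CHT}, building on~\cite{Col}, compute spectral measures of general self-adjoint operators from shifted linear solves and inner products. Their high-order kernels converge rapidly where the density is smooth, but the error bounds deteriorate near a singular point. To resolve a feature of width $\epsilon$, they place shifts within about $\epsilon$ of the spectrum, and the discretization must then grow. For a model integral operator they observe that about $20/\epsilon$ unknowns are needed~\cite[\S4.3]{CHT}.

For an arbitrary measure, a cost proportional to $1/\epsilon$ cannot be avoided. We show that it can be avoided when the singularities are \emph{tame} (see Definition~\ref{def:tame}). Tameness allows arbitrary powers, logarithms, and inverse logarithms, and it prescribes no parametric form. There are three main results:
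\begin{enumerate}
\item A tame measure can be evaluated at resolution $\epsilon$ and accuracy $\delta\le\epsilon$ from $n=\mathcal{O}(\log(1/\epsilon)\log(1/\delta))$ shifted solves, each accurate to $2^{-n}$. All shifts stay at distance at least $1/2$ from the real axis. The algorithm receives no information about the singularities (Theorem~\ref{thm:main}).
\item No deterministic algorithm based on moments or on such shifts does better by more than a constant factor, even if it is told where the singularities are. Linear methods need order $\epsilon^{-1}\log(1/\delta)$ data (Theorem~\ref{thm:lower}).
\item Tameness holds for large classes of lattice, differential, and integral operators. These include locally perturbed crystals in any dimension, with no nondegeneracy assumption on the bands (Theorem~\ref{thm:examples}).
\end{enumerate}
In particular, if a compactly supported tame measure has a density in $L^q$ for some $q>1$, then $n$ moments determine that density to within $Ce^{-c\sqrt n}$ in $L^1$, singular points included (Corollary~\ref{cor:measure}). The price is extended precision, which Theorem~\ref{thm:lower} shows to be necessary.

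When a singular point is known, one can extrapolate toward it in a logarithmic variable. The difficulty is that the point must first be located to within a power of $\epsilon$. We overcome this with two quadratic functionals of the resolvent. As functions of the distance to the real axis, they are singular at zero \emph{wherever the singular point of the measure lies}. They can therefore be extrapolated without knowing that point, and their ratio locates it.

Section~\ref{sec:tame} defines tame measures, and section~\ref{sec:survey} reviews earlier methods. We state the upper and lower bounds in section~\ref{sec:main}, develop the analytic tools in section~\ref{sec:tools}, and assemble the algorithm in section~\ref{sec:alg}. Section~\ref{sec:examples} treats concrete operators, and section~\ref{sec:concl} discusses a further application and the limits of the results.

\section{Spectral measures with tame singularities}\label{sec:tame}
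Let $\Lop$ be self-adjoint, let $f$ be a unit vector, and let $\mu$ be the spectral measure of $\Lop$ with respect to $f$. We write
\[
G(z)=\langle(\Lop-z)^{-1}f,f\rangle=\int_\R\frac{d\mu(t)}{t-z},\qquad \mu^\epsilon(x)=\frac1\pi\Im G(x+i\epsilon),
\]
where $z$ lies in the upper half-plane $\C_+$. Thus $\mu^\epsilon$ is the convolution of $\mu$ with the Poisson kernel of width $\epsilon$. Each smoothed measure in~\cite{CHT} is a fixed combination of finitely many values of $G$ at height comparable to $\epsilon$, so we concentrate on computing $G(x+i\epsilon)$.

Near a real point $a$, use the coordinate $z=a+iRe^{-w}$. The upper half-plane corresponds to $|\Im w|<\pi/2$, and larger values of $|\Im w|$ correspond to winding around $a$. Set
\[
\Omega=\{w\in\C:\Re w>|\Im w|^{1/2}\}.
\]

\begin{definition}[Tame measure]\label{def:tame}
The measure $\mu$ is $(R,B)$-tame at $a\in\R$ if the function $w\mapsto G(a+iRe^{-w})$, defined for $w>0$, extends holomorphically to $\Omega$ and has modulus at most $Be^{B|w|}$ there. It is tame at $a$ if this holds for some $0<R\le1$ and some $B$.

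For an integer $B\ge2$ and $|x|\le B$, the class $\T_B(x)$ consists of the probability measures that are $(R,B)$-tame at some $a$, with $1/B\le R\le1$ and $|x-a|\le e^{-10}R$.
\end{definition}

The classes $\T_B(x)$ increase with $B$. If $\mu$ is tame at every point of a compact interval $I$, then by compactness there is one $B$ with $\mu\in\T_B(x)$ for all $x\in I$. We call $a$ \emph{singular} if $G$ does not extend holomorphically from $\C_+$ to a neighborhood of $a$. A measure is tame at every nonsingular point, and a tame singular point is isolated. If $G$ is locally a finite sum of terms $(z-a)^\alpha\log^j(z-a)$ with $\alpha\in\C$ and holomorphic coefficients, then $\mu$ is tame at $a$. The curved boundary of $\Omega$ also allows $G$ to have poles that approach $a$ on distant sheets, as the zeros of $1+z\log z$ approach the origin.

Our data are numbers $G_1,\dots,G_n$ such that
\begin{equation}\label{eq:data}
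|G_j-G(z_j)|\le2^{-n},\qquad z_j=i\,\frac{1+\zeta_j}{1-\zeta_j},\qquad\zeta_j=\tfrac13e^{2\pi ij/n}.
\end{equation}
The shifts satisfy $1/2\le\Im z_j\le2$ and do not depend on $x$. If $\Lop$ is bounded, then Chebyshev approximation of $1/(t-z_j)$ produces~\eqref{eq:data} from the first $\mathcal{O}(n)$ moments $\langle\Lop^kf,f\rangle$, with a constant that depends on a bound for $\|\Lop\|$. Our results therefore apply to moments as well.

\section{Earlier approaches to singular points}\label{sec:survey}

\subsection{Kernels and Lanczos quadrature}
The kernel polynomial method~\cite{KPM}, the rational kernels of~\cite{CHT}, and the high-order delta-Chebyshev method~\cite{Yi} are linear in $\mu$. With $n$ moments, they resolve features of width about $1/n$ in the interior of the spectrum. Lanczos quadrature has Wasserstein error $\mathcal{O}(1/n)$ for every compactly supported measure~\cite{CTU}. The recursion method~\cite{HHK} can reproduce singularities by means of a terminator, which supplies a model for the recurrence coefficients that have not been computed.

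\subsection{The Gibbs phenomenon}
Gegenbauer reprojection~\cite{GS} recovers a piecewise analytic function when its break points are known, and it has been extended to prescribed fractional singularities~\cite{CS}. Adaptive filters~\cite{Tad} are accurate at distances much larger than $1/n$ from an edge. Algebraic methods~\cite{Bat} locate unknown jumps of a piecewise smooth function at the optimal algebraic rate. Exponential changes of variable give root-exponential convergence at a known endpoint, using samples exponentially close to it~\cite{AR}.

\subsection{Analytic continuation}
The loss of accuracy in analytic continuation is governed by harmonic measure~\cite{Tre}; see also~\cite{DT}. Pad\'e approximants converge in capacity for functions with global multivalued continuations~\cite{Sta}, and differential approximants~\cite{GJ} are widely used to estimate singularities. The closest work to ours is that of Costin and Dunne~\cite{CD}, who prove that uniformization gives optimal reconstruction when the Riemann surface is known. Lemma~\ref{lem:extrap} is an instance of this conformal mapping principle. Our main contribution is to attain the same cost, up to a constant, when the singular point is unknown. We are not aware of an earlier guarantee of superalgebraic resolution for singularities of unknown location and unrestricted type.

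Several ingredients come from elsewhere. Parabolic domains such as $\Omega$ were used by Ilyashenko~\cite{Ily} in the study of limit cycles. Detecting singularities through wavelet coefficients goes back to Mallat and Hwang~\cite{MH}. Removing a location by passing to $|\widehat\mu|^2$ is the idea behind Wiener's theorem on atoms, and the contour in Lemma~\ref{lem:energy} is of the kind used to convolve singularities in resurgence theory~\cite{Eca}.

\section{Evaluating the measure far from the spectrum}\label{sec:main}
We count arithmetic operations, comparisons, and evaluations of elementary functions, all performed exactly.

\begin{theorem}\label{thm:main}
There is an algorithm that takes $x\in\R$, $\epsilon\in(0,1/2]$, and data~\eqref{eq:data}, and returns a number $\widehat G$ after $n^{\mathcal{O}(1)}$ operations, with the following property. For every $B$ there is a constant $C_B$ such that, if $\mu\in\T_B(x)$, $0<\delta\le\epsilon$, and
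\[
n\ge C_B\log(1/\epsilon)\log(1/\delta),
\]
then $|\widehat G-G(x+i\epsilon)|\le\delta$. The algorithm is not given $a$, $R$, or $B$.
\end{theorem}
\begin{proof}
See section~\ref{sec:alg}.
\end{proof}

\subsection{Convergence to the measure}
Taking $\delta=\epsilon$ gives root-exponential convergence to $\mu$ itself.

\begin{corollary}\label{cor:measure}
Let $\mu$ be tame at every point of a compact interval $I$, let $\Sigma$ be its finite set of singular points in $I$, and let $\rho$ be its density on $I\setminus\Sigma$. Choose $B$ with $\mu\in\T_B(x)$ for all $x\in I$. Put $\rho_n(x)=\pi^{-1}\Im\widehat G$, computed with $\epsilon=\exp(-\sqrt{n/C_B})$. There are $C,c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] $|\rho_n(x)-\rho(x)|\le Ce^{-c\sqrt n}$ for all $x\in I$ with $\operatorname{dist}(x,\Sigma)\ge e^{-c\sqrt n}$.
\item[(ii)] If $\mu$ is supported in the interior of $I$, then $\left|\int v\,d\mu-\int_Iv\rho_n\right|\le Ce^{-c\sqrt n}$ for every $1$-Lipschitz function $v$ with $|v|\le1$.
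\item[(iii)] If $\mu$ has a density in $L^q(\R)$ for some $q>1$, then $\|\rho_n-\rho\|_{L^1(I)}\le Ce^{-c\sqrt n}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $|\rho_n-\mu^\epsilon|\le\epsilon$ on $I$. By tameness and Cauchy's estimate, there is a $\beta\ge1$ such that $|G'(x+it)|\le Cr^{-\beta}$ whenever $x\in I$, $\operatorname{dist}(x,\Sigma)\ge r$, and $r,t\in(0,1]$. For these $x$ we have $|\mu^\epsilon(x)-\rho(x)|\le C\epsilon r^{-\beta}$, and $r=\epsilon^{1/(2\beta)}$ gives (i). The excluded set has length $\mathcal{O}(r)$. Since $\|\mu^\epsilon\|_{L^q}\le\|\rho\|_{L^q}$, it contributes $\mathcal{O}(r^{1-1/q})$ to the $L^1$ error, which gives (iii). For (ii), the Poisson integral of $v\mathbf 1_I$ differs from $v$ by $\mathcal{O}(\epsilon\log(1/\epsilon))$ on the support of $\mu$.
\end{proof}

\subsection{Limits on all algorithms}
For lower bounds we grant more information than~\eqref{eq:data}. An \emph{algorithm of order $n$} is a deterministic procedure, for measures on $[-1,1]$, that may use all of the following:
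\begin{enumerate}
\item[(a)] the exact moments of order at most $n$;
\item[(b)] exact values of $G$ at $n$ adaptively chosen shifts with $|\Im z|\ge1/2$;
\item[(c)] any number of values of $G$ with $|\Im z|\ge1/2$, each with error at most $2^{-n}$.
\end{enumerate}
It is \emph{linear} if it returns a fixed real-linear combination of data of types (a) and (b) at fixed shifts. The coefficients and shifts may depend on $\epsilon$ and $\delta$.

\begin{theorem}\label{thm:lower}
There are absolute constants $B$ and $C,c,\epsilon_0>0$ such that the following hold for $0<\delta\le\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] Let $\mathcal M$ be the set of measures on $[-1,1]$ that have density between $1/4$ and $3/4$, are singular only at $\pm1$, and lie in $\T_B(x)$ for all $|x|\le2$. An algorithm of order $n$ that finds $\mu^\epsilon(-1)$ to within $\delta$ for all $\mu\in\mathcal M$ has $n\ge c\log(1/\epsilon)\log(1/\delta)$. Moreover, the worst-case error over $\mathcal M$ of any algorithm of order $n$, in the sense of Corollary~\ref{cor:measure}(ii) or (iii), is at least $e^{-C\sqrt n}$ for large $n$.
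\item[(ii)] A linear algorithm of order $n$ that finds $\mu^\epsilon(0)$ to within $\delta$ for all $\mu\in\T_B(0)$ supported in $[-1,1]$ has $n\ge c\,\epsilon^{-1}\log(1/\delta)$. The same bound holds for any algorithm that does so for all probability measures on $[-1,1]$.
\item[(iii)] Fix $A>0$ and put $\gamma=\pi/(2A+2\pi)$. Consider the measures on $[-1,1]$ that satisfy the definition of $(1/2,B)$-tameness at $-1$ with $\Omega$ replaced by $\{\Re w>0,\ |\Im w|<A\}$. An algorithm of order $n$ that finds $\mu^\epsilon(-1)$ to within $\delta$ for all of them has $n\ge c_A\epsilon^{-\gamma}\log(1/\delta)$, provided that $\epsilon$ is small in terms of $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (i) shows that the cost in Theorem~\ref{thm:main} is optimal. Because of (c), taking more samples cannot compensate for lower precision. Part (iii) shows that continuation through any fixed number of turns is not enough for a polylogarithmic cost.

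\section{Extrapolation on the logarithmic surface}\label{sec:tools}
We use three elementary properties of $\Omega$. First, $\Omega+s\subset\Omega$ for $s\ge0$. Second, $\Omega$ contains the vertical segment from each of its points to the real axis. Third,
\begin{equation}\label{eq:margin}
w\in\Omega+s,\quad|\Re v|\le2,\quad|\Im v|\le4\quad\Longrightarrow\quad w+v\in\Omega+(s-4).
\end{equation}

\subsection{A singular point at a known location}
The residues of the kernels in~\cite{CHT} are weights for polynomial extrapolation in $z$. We extrapolate in a different variable.

\begin{lemma}\label{lem:extrap}
Let $L\ge40$, and let $g$ be holomorphic with $|g|\le M$ on $\{w\in\Omega:|w|<2L\}$. For each $N\ge1$ there are $N$ explicit nodes in the disk $|w-5|\le1$, depending only on $L$ and $N$, with the following property. If $g$ is known at the nodes with error at most $\eta$, and if $10\le\Re w\le L/4$ and $|\Im w|\le3$, then an explicit linear combination of these values approximates $g(w)$ with error at most
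\[
10^N\eta+4LMe^{-N/L}.
\]
\end{lemma}
\begin{proof}
On the half-disk $H=\{\Re u>0,\ |u|<L\}$, define
\[
\chi(u)=u+3\sqrt{1+u},\qquad v(u)=\frac1u-\frac u{L^2},\qquad\xi(u)=\frac{1-v(u)}{1+v(u)}.
\]
We have $\Re\chi>2|1+u|^{1/2}$, $|\Im\chi|\le4|1+u|$, and $|\chi|<2L$. Hence $\chi$ maps $H$ into the domain of $g$. The function $v$ maps $H$ conformally onto the right half-plane, so $\xi$ maps $H$ conformally onto the unit disk. Thus $g(\chi(u))=\sum_{k\ge0}c_k\xi(u)^k$ with $|c_k|\le M$.

The nodes are the points $\chi(u)$ with $\xi(u)=e^{2\pi ij/N}/10$. For these, $|1/v-1|\le2/9$ and $u=(1-u^2/L^2)/v$. It follows that $|u|\le22/9$, then $|u-1|\le1/4$, and finally $|\chi(u)-5|\le1$. A discrete Fourier transform of the data gives $c_k$, for $k<N$, with error at most $10^k\eta+2M10^{-N}$.

The target is $w=\chi(u)$ with $u=w+\frac92-\frac32\sqrt{13+4w}$. This point satisfies $\Re u\ge\frac13\Re w$ and $|u|\le|w|\le1.05\Re w$. Hence $u\in H$, $|v|\le1/3$, and
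\[
\Re v=\frac{\Re u}{|u|^2}\Big(1-\frac{|u|^2}{L^2}\Big)\ge\frac1L,\qquad1-|\xi|^2=\frac{4\Re v}{|1+v|^2}\ge\frac2L.
\]
So $|\xi|\le e^{-1/L}$. Summing the first $N$ terms with the computed coefficients gives an error of at most $10^N\eta+2NM10^{-N}+2LMe^{-N/L}$.
\end{proof}

\subsection{Removing the unknown location}
In the rest of this section we study a normalized problem. The function $F$ is holomorphic in $\C_+$, and for an unknown real $a$ with $|a|\le e^{-12}$,
\begin{equation}\label{eq:H}
g(w)=F(a+ie^{-w})\ \text{ extends holomorphically to }\Omega-20,\qquad|g(w)|\le Ce^{B|w|}.
\end{equation}
Until the end of section~\ref{sec:alg}, the letters $C$ and $c$ denote positive constants that depend only on $B$.

For an integer $p\ge1$, put
\[
D(z)=F^{(p)}(z)/p!,\qquad\phi(w)=e^{-pw}D(a+ie^{-w}).
\]
The circle of radius $|e^{-w}|/2$ about $a+ie^{-w}$ has coordinates $w-\log(1+e^{i\vartheta}/2)$. By Cauchy's formula and~\eqref{eq:margin}, $\phi$ extends to $\Omega-16$. There is a constant $C_0\ge1$, depending only on $B$, such that
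\begin{gather}
|\phi(w)|\le C_02^pe^{B|w|},\qquad w\in\Omega-16,\label{eq:phi}\\
|F(z)|\le C_0|z-a|^{-B},\quad|D(z)|\le C_02^p|z-a|^{-p-B},\qquad z\in\C_+,\ |z-a|\le3.\label{eq:D}
\end{gather}
For any function $h$, write $h^*(z)=\overline{h(\bar z)}$. Define
\begin{equation}\label{eq:E}
E_j(w)=e^{-2pw}\int_{-1}^1u^jD(u+ie^{-w})\,D^*(u-ie^{-w})\,du,\qquad j=0,1,\quad|\Im w|<\pi/2.
\end{equation}
For real $s$, the numbers $E_0(s)$ and $E_1(s)$ are the mass and first moment of the nonnegative density $|e^{-ps}D(u+ie^{-s})|^2$. The definition does not involve $a$. The next lemma, which is the central step of the paper, gives a domain of continuation that does not involve $a$ either.

\begin{lemma}\label{lem:energy}
Under~\eqref{eq:H}, $E_0$ and $E_1$ extend holomorphically to $\Omega+2$, and $|E_j(w)|\le C4^pe^{(2B+1)|w|}$ there.
\end{lemma}
\begin{proof}
First let $w>2$ be real, and split the integral at $u=a\pm2e^{-w}$. In the middle piece, substitute $u=a+te^{-w}$. Then $u+ie^{-w}=a+ie^{-w}(1-it)$, and the piece equals
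\[
e^{-w}\int_{-2}^2\frac{(a+te^{-w})^j}{(1+t^2)^p}\,\phi\big(w-\log(1-it)\big)\,\phi^*\big(w-\log(1+it)\big)\,dt.
\]
By~\eqref{eq:margin} and~\eqref{eq:phi}, this expression is holomorphic on $\Omega+2$ and obeys the stated bound.

In the outer pieces, substitute $u=a\pm e^{-\tau}$ and write $q=e^{\tau-w}$. They become $\int_{\tau_\pm}^{w-\log2}J_\pm(\tau,w)\,d\tau$, where $\tau_\pm=-\log(1\mp a)$ and
\[
J_\pm=(a\pm e^{-\tau})^je^{-\tau}\Big(\frac{q^2}{1+q^2}\Big)^p\phi\Big(\tau\pm\frac{i\pi}2-\log(1\pm iq)\Big)\,\phi^*\Big(\tau\mp\frac{i\pi}2-\log(1\mp iq)\Big).
\]
By~\eqref{eq:margin}, $J_\pm$ is jointly holomorphic where $\tau\in\Omega-12$ and $|q|<2/3$. For fixed $w\in\Omega+2$, the set of such $\tau$ contains both endpoints. It is simply connected, since it retracts vertically onto an interval. The integral is therefore independent of the path and holomorphic in $w$.

To bound it, integrate along the real axis to $\Re w-\log2$ and then vertically. This path has length at most $2|w|+1$. On it we have $|\tau|\le|w|+1$, $|e^{-\tau}|\le2$, and $|q|\le1/2$, so that $|q^2/(1+q^2)|\le1$. The bound follows from~\eqref{eq:phi}.
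\end{proof}

\subsection{Active and inactive scales}
A singularity may be too weak to locate accurately. We show that in this case an accurate location is not needed. For $t>0$, let
\[
U_t=\{w:|\arg w|<\tfrac\pi4,\ \tfrac t{100}<|w|<3t\},\qquad V_t=\{w:\tfrac t{50}\le\Re w\le2t,\ |\Im w|\le\tfrac t{100}\}.
\]
Then $V_t$ is a compact subset of $U_t$, and $U_t\subset\Omega$ for $t\ge200$. Let $\omega>0$ be a fixed lower bound on $V_1$ for the harmonic measure of the slit $[1,2]$ in $U_1\setminus[1,2]$. By scaling and the two-constants theorem, a holomorphic function $h$ on $U_t$ satisfies
\begin{equation}\label{eq:two}
|h|\le M\text{ on }U_t,\quad|h|\le m\text{ on }[t,2t],\quad m\le1\le M\quad\Longrightarrow\quad|h|\le m^\omega M\text{ on }V_t.
\end{equation}
Fix the absolute constants $\theta=4+4/\omega$ and $s_0=\lceil6\theta\rceil+300$. We assume that
\begin{equation}\label{eq:p}
0<\epsilon\le e^{-s_0},\qquad\ell=\lceil\log(1/\epsilon)\rceil,\qquad p\ge50\ell,\qquad C_0e^{100B\ell}\le2^p.
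\end{equation}
For each integer $s$ with $s_0<s\le50\ell$, suppose we have real numbers $\widehat E_j(s)$ within $e^{-4\theta p}$ of $E_j(s)$. Call $s$ \emph{active} if $\widehat E_0(s)\ge e^{-2\theta p}$. Let $k$ be the largest active integer, or $k=s_0$ if there is none.

\begin{lemma}\label{lem:active}
Assume~\eqref{eq:H} and~\eqref{eq:p}. If $s$ is active, then $|\widehat E_1(s)/\widehat E_0(s)-a|\le e^{-s/2}$.
\end{lemma}
\begin{proof}
Let $r=e^{3\theta-s}$. For $u\in[-1,1]$ with $|u-a|\ge r$, \eqref{eq:D} and~\eqref{eq:p} give
\[
|e^{-ps}D(u+ie^{-s})|\le C_02^pe^{-3\theta p}e^{Bs}\le4^pe^{-3\theta p}\le e^{-2\theta p}.
\]
Hence $|E_1(s)-aE_0(s)|\le rE_0(s)+4e^{-4\theta p}$. Since $s$ is active, $E_0(s)\le2\widehat E_0(s)$. Therefore
\[
|\widehat E_1(s)/\widehat E_0(s)-a|\le2r+6e^{-2\theta p}\le3r\le e^{-s/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inactive}
Assume~\eqref{eq:H} and~\eqref{eq:p}. Let $y=\max\{\epsilon,e^{-k/25}\}$, and let $T$ be the Taylor polynomial of $F$ about $iy$ of degree $p-1$. Then $|F(i\epsilon)-T(i\epsilon)|\le p\ell e^{-2p}$.
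\end{lemma}
\begin{proof}
There is nothing to prove if $y=\epsilon$, so assume $y>\epsilon$. Then $k\le25\ell-1$.

Every integer $s$ with $k<s\le50\ell$ is inactive, so $E_0(s)\le2e^{-2\theta p}$. For real $w\in[s-2,s-1]$, apply Cauchy's formula for $D$ at $a+ie^{-w}$ on the rectangle $[-1,1]\times[e^{-s},1]$. The bottom side is at distance at least $e^{-s}$, and there we use the Cauchy--Schwarz inequality. The other sides are at distance at least $1/2$, and $|D|\le8^p$ on them by~\eqref{eq:D} and~\eqref{eq:p}. This gives
\[
|\phi(w)|\le e^{-p(s-2)}\big(e^{s+ps-\theta p}+2\cdot8^p\big)\le e^{(4-\theta)p}.
\]
The bound therefore holds on all of $[k,50\ell-1]$.

For $k\le t\le25\ell-1$, we have $|\phi|\le4^p$ on $U_t$ by~\eqref{eq:phi} and~\eqref{eq:p}. By~\eqref{eq:two}, $|\phi|\le e^{-4p}4^p\le e^{-2p}$ on $V_t$. Taking the union over $t$ yields
\begin{equation}\label{eq:small}
|\phi(w)|\le e^{-2p}\qquad\text{for }k/50\le\Re w\le\ell,\quad|\Im w|\le2.
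\end{equation}

We claim that $t^p|D(it)|\le e^{-2p}$ for $\epsilon\le t\le y$. If $|it-a|\ge e^4t$, then~\eqref{eq:D} and~\eqref{eq:p} bound this quantity by $4^pe^{-4p}$. Otherwise, write $it=a+ie^{-w}$ with $|\Im w|<\pi/2$. Then $k/50\le k/25-4\le\Re w\le\ell$ and $t^p|D(it)|\le|\phi(w)|$, so~\eqref{eq:small} applies. This proves the claim, and Taylor's formula gives
\[
|F(i\epsilon)-T(i\epsilon)|\le p\int_\epsilon^y|D(it)|\,t^{p-1}dt\le p\ell e^{-2p}.\qedhere
\]
\end{proof}

\section{The algorithm}\label{sec:alg}

\subsection{The normalized problem}
Suppose that $\widetilde F$ is a rational function of degree at most $n$, with no poles in $\C_+$, such that
\begin{equation}\label{eq:approx}
|\widetilde F-F|\le Ce^{-cn}\quad\text{on each fixed compact subset of }\C_+.
\end{equation}
Here the constants may also depend on the compact set. Only finitely many such sets will be used.

\begin{algorithm}[ht]
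\caption{Evaluating $F(i\epsilon)$ near a tame point of unknown location.}\label{alg:main}
\textbf{Input:} $\widetilde F$, and $\epsilon$ and $p$ satisfying~\eqref{eq:p}.
\begin{algorithmic}[1]
\STATE Sample~\eqref{eq:E} using $\widetilde F$. Apply Lemma~\ref{lem:extrap} to $E_j(w+2)$ with $L=200\ell$, and take real parts, to obtain $\widehat E_0(s)$ and $\widehat E_1(s)$ for $s_0<s\le50\ell$.
\STATE Find $k$, and set $y=\max\{\epsilon,e^{-k/25}\}$. If $k>s_0$, let $\hat a$ be the point of $[-e^{-12},e^{-12}]$ closest to $\widehat E_1(k)/\widehat E_0(k)$.
\STATE Approximate $F$ at $10p$ equispaced points of the circle $|z-iy|=y/2$. If $k=s_0$, use $\widetilde F$. Otherwise, apply Lemma~\ref{lem:extrap} to $F(\hat a+ie^{-w})$ with $L=k/5$, sampling with $\widetilde F$.
\STATE Use a discrete Fourier transform to approximate the first $p$ Taylor coefficients of $F$ about $iy$.
\end{algorithmic}
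\textbf{Output:} The value of the resulting polynomial at $i\epsilon$.
\end{algorithm}

\begin{proposition}\label{prop:local}
Assume~\eqref{eq:H}, \eqref{eq:p}, and~\eqref{eq:approx}. There are constants $C_1$ and $C_2$, depending only on $B$, such that Algorithm~\ref{alg:main}, with $N=\lceil C_1p\ell\rceil$ nodes in each extrapolation, approximates $F(i\epsilon)$ to within $e^{-p}$ whenever $n\ge C_2p\ell$.
\end{proposition}
\begin{proof}
In step 1, $E_j$ is sampled in the disk $|w-7|\le1$. There,~\eqref{eq:E} involves $D$ only on a fixed compact subset of $\C_+$. By Cauchy's estimate, replacing $F$ by $\widetilde F$ changes the integrand by at most $C^pe^{-cn}$. The integrand is holomorphic and bounded by $C^p$ for $u$ in a fixed neighborhood of $[-1,1]$. Hence $n$-point Gauss quadrature gives samples with error $\eta\le C^pe^{-cn}$. By Lemma~\ref{lem:energy} and $\ell\le p$, we may take $M=C^p$ in Lemma~\ref{lem:extrap}. The error in $\widehat E_j(s)$ is thus at most
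\[
10^NC^pe^{-cn}+800\ell\,C^pe^{-N/(200\ell)}.
\]
Choosing first $C_1$ and then $C_2$ large makes this at most $e^{-4\theta p}$. Lemmas~\ref{lem:active} and~\ref{lem:inactive} therefore apply.

Next we show that the values in step 3 have error at most $e^{-3p}$. If $k=s_0$, the circle is a fixed compact subset of $\C_+$, and~\eqref{eq:approx} suffices. Otherwise $|\hat a-a|\le e^{-k/2}$ by Lemma~\ref{lem:active}. For $|w|<2L=2k/5$ we then have $|(\hat a-a)e^w|\le1/2$. The identity
\[
F(\hat a+ie^{-w})=g\big(w-\log(1-i(\hat a-a)e^w)\big)
\]
continues its left side to $\{w\in\Omega:|w|<2L\}$, with bound $C^p$. The nodes of Lemma~\ref{lem:extrap} correspond to points in a fixed compact subset of $\C_+$. A point $z=\hat a+ie^{-w}$ on the circle satisfies $y/2\le|z-\hat a|\le e^{-10}$, because $y\le e^{-12}$. So $10\le\Re w\le k/25+1\le L/4$ and $|\Im w|<\pi/2$. Lemma~\ref{lem:extrap} gives the claimed accuracy after enlarging $C_1$ and $C_2$.

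Finally, $|F|\le2^p$ on the disk $|z-iy|\le3y/4$, by~\eqref{eq:D} and~\eqref{eq:p}. Step 4 therefore finds each $(y/2)^jF^{(j)}(iy)/j!$, $j<p$, to within $e^{-3p}+2^{p+1}(2/3)^{10p}$. Evaluation at $i\epsilon$ multiplies this error by at most $\sum_{j<p}2^j<2^p$. Together with Lemma~\ref{lem:inactive}, the total error is at most $(3+p\ell)e^{-2p}\le e^{-p}$.
\end{proof}

\subsection{From resolvent data to the normalized problem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $B$ and $\delta$ are given.

\emph{Step 1: A global approximant.} In the variable $\zeta=(z-i)/(z+i)$, we have $|G|\le1/\Im z\le2/(1-|\zeta|)$. The $m$th Taylor coefficient of $G$ in $\zeta$ is therefore $\mathcal{O}(m+1)$. A discrete Fourier transform of~\eqref{eq:data} gives the coefficients with $m\le n/2$ to within $3^{n/2}2^{-n}+\mathcal{O}(n3^{-n})$. The resulting polynomial $\widetilde G$ in $\zeta$ approximates $G$ as in~\eqref{eq:approx}.

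\emph{Step 2: Three windows.} For $j=1,2,3$, let
\[
b_j=e^{-35j}/B,\qquad F_j(z)=G(x+b_jz),\qquad\widetilde F_j(z)=\widetilde G(x+b_jz).
\]
Since $|x|\le B$, each pair satisfies~\eqref{eq:approx}. We claim that at least two of the $F_j$ satisfy~\eqref{eq:H}. Take $a$ and $R$ from the definition of $\T_B(x)$, and put $r=|x-a|$.

If $r\le e^{-12}b_j$, then~\eqref{eq:H} holds with center $(a-x)/b_j$, because $\log(R/b_j)\ge20$. Now suppose that $r\ge2e^{20}b_j$. In the coordinate $z=a+iRe^{-w}$, the disk $|z-x|<r/2$ lies in $\{\Re w>9,\ |\Im w|<3\}\subset\Omega$. Hence $G$ extends to this disk with bound $Cr^{-B}\le C$. So $F_j$ is holomorphic and bounded for $|z|<e^{20}$, and~\eqref{eq:H} holds with center $0$. The three remaining ranges $e^{-12}b_j<r<2e^{20}b_j$ are disjoint, which proves the claim.

If $\epsilon>b_3e^{-s_0}$, return $\widetilde G(x+i\epsilon)$. Its error is at most $Ce^{-cn}$. Otherwise, run Algorithm~\ref{alg:main} on each $\widetilde F_j$, with $\epsilon/b_j$ in place of $\epsilon$ and $p=\lceil C\log(1/\delta)\rceil$. Since $\delta\le\epsilon$, a large enough $C$ ensures both~\eqref{eq:p} and $2e^{-p}\le\delta$. Return the median of the three outputs, taken separately for real and imaginary parts. By Proposition~\ref{prop:local}, the error is at most $\delta$ whenever
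\[
n\ge C_B'\log(1/\epsilon)\log(1/\delta).
\]
Under this inequality, the procedure takes at most $C_B'n^{\mathcal{O}(1)}$ operations on any data, whether or not~\eqref{eq:H} holds. All constants above are explicit functions of $B$. We may take $C_B'$ increasing, with $C_B'\ge B$.

\emph{Step 3: Removing $B$ and $\delta$.} We use Lepski's selection rule~\cite{Lep}. Given $n$ and $\epsilon$, put $\delta_B=\exp(-n/(C_B'\log(1/\epsilon)))$. Call an integer $B\ge\max\{2,|x|\}$ admissible if $\delta_B\le\epsilon$. This forces $B\le C_B'\le3n$. For every admissible $B$, compute the output $\widehat G_B$ of Step 2 with tolerance $\delta_B$. Return $\widehat G_B$ for the smallest admissible $B$ such that
\[
|\widehat G_B-\widehat G_{B'}|\le2\delta_{B'}\quad\text{for all admissible }B'\ge B.
\]
If no $B$ is admissible, return $0$. The total cost is $n^{\mathcal{O}(1)}$.

Let $C_B=3C_B'$, and assume the hypotheses of the theorem. Then $\delta_B\le\delta^3\le\delta/3$, so $B$ is admissible. It passes the test because the classes $\T_{B'}(x)$ and the tolerances $\delta_{B'}$ increase with $B'$. The selected index is therefore at most $B$, and its output is within $2\delta_B$ of $\widehat G_B$. The error is at most $3\delta_B\le\delta$.
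\end{proof}

\section{Examples}\label{sec:examples}
We now verify tameness for operators of each of the three types considered in~\cite{CHT}. The structure of the operator enters only these proofs and is never supplied to the algorithm.

\begin{theorem}\label{thm:examples}
The spectral measure is tame at every real point in each of the following cases.
\begin{enumerate}
\item[(i)] $\Lop=\Lop_0+V$ on $\ell^2(\mathbb Z^d;\C^r)$, where $\Lop_0$ is self-adjoint, translation invariant, and of finite range, $V$ is self-adjoint with finitely many nonzero entries, and $f$ has finite support.
\item[(ii)] $\Lop=-\Delta+V$ on $L^2(\R^d)$, where $V$ is real and bounded, and $V$ and $f$ have compact support.
\item[(iii)] $[\Lop u](x)=xu(x)+\int_{-1}^1\kappa(x,t)u(t)\,dt$ on $L^2([-1,1])$, where the Hermitian kernel $\kappa$ and the function $f$ are analytic on $[-1,1]^2$ and $[-1,1]$, respectively.
\item[(iv)] $\Lop=-d^2/dx^2+V$ on $L^2(\R)$, where $V\ge0$ is a nonzero rational function without real poles, $V(x)=\mathcal{O}(|x|^{-3})$, and $f$ has compact support.
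\end{enumerate}
\end{theorem}

The first three cases share one argument. A \emph{log-Puiseux series} at $a$ is a germ, on small half-disks about $a$ in $\C_+$, of the form
\begin{equation}\label{eq:LP}
\sum_{m\ge0}(z-a)^{m/q}P_m(\log(z-a)),\qquad\|P_m(\lambda)\|\le(2+|\lambda|)^{C(m+1)}\quad(\lambda\in\C).
\end{equation}
Here $q$ is a positive integer, $C$ is a constant, and the $P_m$ are polynomials with scalar or operator coefficients. Such series are closed under sums and products. Let $\K_a$ be the field of quotients of scalar series. The following lemma is in the spirit of the low-energy expansions of Vainberg~\cite{Vai} and the Hahn-meromorphic Fredholm theorem of M\"uller and Strohmaier~\cite{MS}.

\begin{lemma}\label{lem:field}
(a) If $G\in\K_a$, then $\mu$ is tame at $a$.

(b) On a Hilbert space, let $K(z)=K_0+S(z)+\sum_{j=1}^Nc_j(z)K_j$. Suppose that $K_0$ is compact, $S$ is a series~\eqref{eq:LP} with $P_0=0$, each $c_j$ lies in $\K_a$, and $K_1,\dots,K_N$ have rank one. If $I+K(z)$ is invertible for $z\in\C_+$ near $a$, then its inverse is a finite linear combination of operator-valued series~\eqref{eq:LP} with coefficients in $\K_a$.
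\end{lemma}
\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

\subsection{Example 1: Crystals with defects}
In case (i), the Fourier transform writes each entry of $(\Lop_0-z)^{-1}$, for $z\in\C_+$, as the integral of a rational function of $(z,\zeta_1,\dots,\zeta_d)$ over the torus $|\zeta_1|=\dots=|\zeta_d|=1$. The denominator does not vanish on the torus. We use the regularity and monodromy theorems~\cite{Nil,Kat} in the following form: such a period satisfies a nonzero linear differential equation over $\C(z)$ whose singular points are all regular, with rational exponents. By the method of Frobenius, each entry lies in $\K_a$ for every real $a$.

Let $Q(z)$ be the compression of $(\Lop_0-z)^{-1}$ to the finitely many sites that carry $V$ and $f$. The resolvent identity shows that $I+VQ(z)$ is invertible on $\C_+$ and that
\begin{equation}\label{eq:Krein}
G(z)=\langle Q(z)(I+VQ(z))^{-1}f,f\rangle.
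\end{equation}
Hence $G\in\K_a$, and Lemma~\ref{lem:field}(a) proves case (i).

This case includes the graphene Hamiltonian of~\cite[\S7.2]{CHT} at every rational flux. It allows flat bands, band crossings, and degenerate critical points. The moments needed for~\eqref{eq:data} involve only a box of side $\mathcal{O}(n)$, so they cost $\mathcal{O}(n^{d+1})$ operations. For each such operator, the entire computation of $\mu^\epsilon(x)$ is thus polylogarithmic in $1/\epsilon$ and $1/\delta$.

\subsection{Example 2: Schr\"odinger operators in any dimension}
In case (ii), let $Q(z)$ be the compression of $(-\Delta-z)^{-1}$ to a ball containing the supports of $V$ and $f$. Then~\eqref{eq:Krein} holds again. The series for the Hankel function gives
\[
Q(z)=A_1(\sqrt z)+A_2(z)\log z+z^{-1/2}A_3.
\]
Here $A_1$ and $A_2$ are entire families of compact operators, and $A_2(0)$ and $A_3$ have rank at most one. The term $A_2$ occurs only for even $d$, and $A_3$ only for $d=1$. Thus $K=VQ$ satisfies the hypotheses of Lemma~\ref{lem:field}(b) at $a=0$. At $a\ne0$ it extends holomorphically and satisfies them as well. So $G\in\K_a$ for all real $a$, which proves case (ii). Eigenvalues and resonances at the threshold are allowed.

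\subsection{Example 3: Integral operators}
In case (iii), the essential spectrum is $[-1,1]$, so $G$ is meromorphic near every other real point. Let $a\in[-1,1]$. Choose a bounded convex neighborhood $U\subset\C$ of $[-1,1]$ such that $\kappa$ is holomorphic near $\overline U\times\overline U$, and $f$ and $f^*$ are holomorphic near $\overline U$. For $u$ in the Bergman space of $U$ and $z\in U\cap\C_+$, set
\[
K(z)u=\int_{-1}^1\frac{\kappa(\cdot,t)u(t)}{t-z}\,dt=\Lambda(z)\,\kappa(\cdot,z)u(z)+\int_{-1}^1\frac{\kappa(\cdot,t)u(t)-\kappa(\cdot,z)u(z)}{t-z}\,dt,
\]
where $\Lambda(z)=\log((z-1)/(z+1))$. The last integral defines a holomorphic family of operators on $U$. They are compact because their ranges extend boundedly to a larger domain. The holomorphic rank-one family $u\mapsto\kappa(\cdot,z)u(z)$ is its value at $a$ plus a multiple of $z-a$. So $K$ has the form required in Lemma~\ref{lem:field}(b).

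The operator $I+K(z)$ is injective because $\Lop-z$ is injective, and so it is invertible. With $u=(I+K(z))^{-1}f$, we have
\[
G(z)=\int_{-1}^1\frac{u(t)f^*(t)}{t-z}\,dt.
\]
As a functional of $u$, this integral is a log-Puiseux series, by the same splitting. Hence $G\in\K_a$, which proves case (iii). This case contains the example in~\cite[\S4.3]{CHT} for which $20/\epsilon$ unknowns were observed.

\subsection{Example 4: Rational potentials}
Case (iv) includes the potential $x^2/(1+x^6)$ of~\cite[\S4.3]{CHT}. Write $z=k^2$. The resolvent kernel is a product of the two Jost solutions $u_\pm$ divided by their Wronskian. Fix $X>0$ larger than the modulus of every pole of $V$.

For each $k$ on the logarithmic surface, there is a unique solution $u_+$, on the universal cover of $\{|x|\ge X\}$, with $u_+\sim e^{ikx}$ as $x\to\infty$ in $0\le\arg(kx)\le\pi$~\cite[Ch.~7]{Olv}. For $0<\arg k<\pi$ it is the Jost solution. The function $m=e^{-ikx}u_+$ satisfies
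\begin{equation}\label{eq:Volterra}
m(x)=1+\int_x^\infty\frac{e^{2ik(t-x)}-1}{2ik}\,V(t)m(t)\,dt
\end{equation}
along any path that ends in a ray inside this sector. On a fixed path, the Volterra series converges locally uniformly in $k$. So the Cauchy data of $u_+$ at $X$ are holomorphic in $k$, and likewise for $u_-$ at $-X$. It follows that $G$ extends meromorphically across every real $a\ne0$, and $\mu$ is tame there.

For $|k|<1/X$, choose the path that follows the real axis from $X$ to $1/|k|$, then the circle $|t|=1/|k|$ until $\arg(kt)=\pi/2$, and then the outward ray. If $t$ comes after $x$, then $|x|\le|t|$ and $\Im(k(t-x))\ge-2$. The fraction in~\eqref{eq:Volterra} is therefore at most $2e^4|t|$ in modulus. The integral of $|tV(t)|$ is bounded on the first part of the path, and it is $\mathcal{O}((1+|\arg k|)|k|)$ on the rest. Apply dominated convergence to the Volterra series and its derivative. As $(1+|\arg k|)|k|\to0$, the Cauchy data of $u_\pm$ converge to those of the zero-energy solutions that tend to $1$ at $\pm\infty$.

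These two solutions are independent. Otherwise, there would be a nonzero bounded solution $u$ with $u'\to0$ at both ends. Integration by parts would give $\int(|u'|^2+V|u|^2)=0$, which is impossible. Now for $z=iRe^{-w}$ with $w\in\Omega$, we have $(1+|\arg k|)|k|=\mathcal{O}(\sqrt R)$ uniformly. For small $R$, the Wronskian is thus bounded away from zero, and the continued resolvent kernel is bounded on the support of $f$. This proves tameness at $0$ and completes the proof of Theorem~\ref{thm:examples}.\qed

\section{Conclusions and further applications}\label{sec:concl}
For tame spectral measures, the number of moments or distant shifted solves needed for resolution $\epsilon$ and accuracy $\delta\le\epsilon$ has order exactly $\log(1/\epsilon)\log(1/\delta)$. Ignorance of the singularities costs only a constant factor, although it forces the method to be nonlinear.

The result also applies to time evolution. For $z\in\C_+$,
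\[
G(z)=i\int_0^\infty e^{izt}\langle e^{-i\Lop t}f,f\rangle\,dt,
\]
so the autocorrelation on $[0,2n+2]$ supplies the data~\eqref{eq:data}. Suppose that $\mu$ is compactly supported and tame at every point. Applying Corollary~\ref{cor:measure}(ii) to multiples of $e^{-itx}$ shows that the exact autocorrelation on $[0,T]$ determines it, to within $Ce^{-c\sqrt T}$, for all times up to $e^{c\sqrt T}$.

Tameness excludes Cantor spectra and points at which eigenvalues accumulate, such as the threshold of an attractive Coulomb potential. The constants also deteriorate as singular points merge. Finally, the constants in our construction were chosen to keep the proofs short and are far too large for direct use. We have not implemented the algorithm, and we do not know how much of the gain is available at moderate precision.

\appendix
\section{Lower bounds}\label{app:lower}
All three parts of Theorem~\ref{thm:lower} follow from one construction. Let $\mu_0$ be the uniform probability measure on $[-1,1]$. Its Stieltjes transform is $\Lambda/2$, where $\Lambda(z)=\log((z-1)/(z+1))$ and $|\Im\Lambda|<\pi$.

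Let $\psi$ be a holomorphic map of $(\C\cup\{\infty\})\setminus[-1,1]$ into the unit disk, with $\psi^*=\psi$ and $\psi(\infty)=0$. By the Schwarz lemma, $|\psi(z)|\le|z-\sqrt{z^2-1}|\le0.62$ for $|\Im z|\ge1/2$. Run an algorithm of order $n\ge1$ on the exact data of $\mu_0$. Let $z_1,\dots,z_n$ be its shifts of type (b), and put $\psi_j=\psi(z_j)$. For $m\in\{2n+2,2n+3\}$, define
\[
H_m=\frac{\psi^m}2\prod_{j=1}^n\frac{(\psi-\psi_j)(\psi-\overline{\psi_j})}{(1-\overline{\psi_j}\psi)(1-\psi_j\psi)}.
\]
Then $|H_m|\le1/2$, $H_m^*=H_m$, and $H_m=\mathcal{O}(z^{-m})$ at infinity. By Cauchy's formula, $H_m$ is the Stieltjes transform of the real function $\sigma_m(t)=\pi^{-1}\Im H_m(t+i0)$, and $|\sigma_m|\le1/(2\pi)$.

The moments of $\sigma_m$ of order at most $n$ vanish. Also $H_m(z_j)=0$, and $|H_m|\le2^{-n}$ for $|\Im z|\ge1/2$. Hence $\mu_m=\mu_0+\sigma_m\,dt$ is a probability measure, with density between $1/4$ and $3/4$, that is consistent with every answer the algorithm received. An algorithm that is $\delta$-accurate at $x$ for both $\mu_0$ and $\mu_m$ must therefore have
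\begin{equation}\label{eq:fool}
|\Im H_m(x+i\epsilon)|\le2\pi\delta.
\end{equation}

Let $z$ be a point where $\eta=1-|\psi(z)|^2\le1/10$. The function $2H_m$ is a product of at most $7n$ Blaschke factors in $\psi$, with zeros of modulus at most $0.62$. Each has squared modulus at least $1-5\eta\ge e^{-10\eta}$ at $z$. Moreover, $H_{2n+3}=\psi H_{2n+2}$ implies
\[
|\Im\psi|\,|H_{2n+2}|\le|\Im H_{2n+3}|+2|\Im H_{2n+2}|.
\]
So for one of the two values of $m$,
\begin{equation}\label{eq:gap}
|\Im H_m(z)|\ge\tfrac16|\Im\psi(z)|\,e^{-35n\eta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The function $\lambda/(4+\sqrt{16+\lambda^2})$ maps $\C\setminus\{it:t\in\R,\ |t|\ge4\}$ into the unit disk. Let $\psi$ be its composition with $\Lambda$. For $z=-1+\frac i2e^{-w}$ with $\Re w>0$, the continuation of $\Lambda$ is
\begin{equation}\label{eq:Lambda}
\Lambda=w+\log\big(2i(1-z)\big).
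\end{equation}
The last term is bounded, with positive real part and with imaginary part in $(0,\pi)$. Thus $\Lambda$ stays in the right half-plane, and $H_m$ continues with $|H_m|\le1/2$. The same holds at $+1$ by symmetry. Near any other real point, $\Lambda$ continues with $|\Im\Lambda|<4$, and again $|H_m|\le1/2$. None of these neighborhoods or bounds depends on $n$ or on the shifts. By compactness, $\mu_0,\mu_m\in\mathcal M$ for an absolute $B$.

At $z=-1+i\epsilon$ we have $\Lambda=\ell+i\pi/2+\mathcal{O}(\epsilon)$, where $\ell=\log(2/\epsilon)$. Since $\psi=1-4/\Lambda+8/\Lambda^2+\mathcal{O}(\Lambda^{-4})$, it follows that $\eta\le C/\ell$ and $|\Im\psi|\ge c/\ell^2$. By~\eqref{eq:gap},
\[
|\Im H_m(-1+i\epsilon)|\ge c\,\ell^{-2}e^{-Cn/\ell}.
\]
Combining this with~\eqref{eq:fool} and $\delta\le\epsilon\le\epsilon_0$ gives the bound on $n$.

For the second assertion, the function $v(t)=\epsilon^3/((t+1)^2+\epsilon^2)$ is $1$-Lipschitz and bounded by $1$, and $\int v\sigma_m=\epsilon^2\Im H_m(-1+i\epsilon)$. Choosing $\ell=\sqrt n$ gives $\|\sigma_m\|_{L^1}\ge|\int v\sigma_m|\ge e^{-C\sqrt n}$. The algorithm makes at least half this error on one of $\mu_0$ and $\mu_m$.

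(ii) Take $\psi(z)=z-\sqrt{z^2-1}$. At $z=i\epsilon$ we have $\eta\le2\epsilon$ and $|\Im\psi|\ge1/2$, so $|\Im H_m(i\epsilon)|\ge e^{-70n\epsilon}/12$. With~\eqref{eq:fool}, this proves the assertion about all probability measures.

Every point mass at $t\in[-1,1]$ lies in $\T_B(0)$ once $B\ge2e^{10}$. Indeed, use $a=t$ and $R=1$ if $|t|\le e^{-10}$, and use $a=0$ and $R=e^{-10}/2$ otherwise. A linear algorithm that is $\delta$-accurate on all point masses is, by integration, $\delta$-accurate on all probability measures on $[-1,1]$. The same bound follows.

(iii) Take $\psi=\tanh(\gamma\Lambda/2)$, which has modulus less than $1$ when $|\Im\Lambda|<A+\pi$. By~\eqref{eq:Lambda}, $\mu_0$ and $\mu_m$ belong to the stated class. At $z=-1+i\epsilon$,
\[
1-\psi=2(\epsilon/2)^\gamma e^{-i\pi\gamma/2}(1+o(1)),
\]
so $\eta\le C\epsilon^\gamma$ and $|\Im\psi|\ge c_A\epsilon^\gamma$. Now~\eqref{eq:fool} and~\eqref{eq:gap} give $\delta\ge c_A\epsilon^\gamma e^{-Cn\epsilon^\gamma}$. The claim follows because $\gamma<1/2$ and $\delta\le\epsilon$.
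\end{proof}

\section{Log-Puiseux series}\label{app:field}
\begin{proof}[Proof of Lemma~\ref{lem:field}]
(a) For $z=a+iRe^{-w}$, put $\lambda=\log(z-a)=\log R+i\pi/2-w$ and $t=-\Re\lambda$. For $w\in\Omega$ and $R\le1$, we have $\log(1/R)\le t\le|\lambda|\le t^2+t+2$. Hence, for any fixed $C'$, the quantity $e^{-t/q}(2+|\lambda|)^{C'}$ tends to zero uniformly on $\Omega$ as $R\to0$.

For small $R$, the series~\eqref{eq:LP} therefore converges locally uniformly on $\Omega$ and is bounded by a constant times a power of $2+|w|$. If it is scalar and nonzero, let $P_{m_0}$ be its first nonzero coefficient. Then $|P_{m_0}(\lambda)|\ge c>0$ on $\Omega$ for small $R$. The later terms, divided by $(z-a)^{m_0/q}$, sum to $o(1)$ uniformly as $R\to0$. So the series has modulus at least $\frac c2e^{-m_0t/q}$. A quotient of two series is thus holomorphic on $\Omega$ and bounded by $Be^{B|w|}$ for some $B$.

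(b) Move a finite-rank part of $K_0$ into the sum, so that $\|K_0\|\le1/2$. Expand $M(z)=(I+K_0+S(z))^{-1}$ in powers of $S$. The coefficient of $(z-a)^{m/q}$ is a sum of at most $2^m$ products, each of norm at most $2^{m+1}(2+|\lambda|)^{2Cm}$. Hence $M$ is a series of the form~\eqref{eq:LP}.

Write the finite-rank part as $Y\Gamma(z)Z$, where $Y$ and $Z$ are constant and $\Gamma$ is a finite diagonal matrix over $\K_a$. The matrix $I+\Gamma ZMY$ has entries in $\K_a$, and it is invertible because $I+K$ is. Its inverse also has entries in $\K_a$, and
\[
(I+K)^{-1}=M-MY(I+\Gamma ZMY)^{-1}\Gamma ZM.\qedhere
\]
\end{proof}

\end{document}
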